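# A compact formulation implying the set-up flow cover inequalities and all single node split cuts with bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the single node fixed-charge network set with a node set-up variable and arbitrary arc capacities. We show that separating its set-up flow cover inequalities is NP-hard. Nevertheless, we construct in polynomial time an extended formulation of a relaxation that satisfies all of them exactly. The relaxation also satisfies the lifted set-up flow cover inequalities whose set-up terms include a largest arc of the cover. With size polynomial in the input and in $K$, it satisfies every split cut whose disjunction has coefficients of absolute value at most $K$, even when outflows are present. The main step is a polynomial-size linear program that implies all cover inequalities of a 0-1 knapsack set.

**Keywords** Mixed integer sets · Single node flow set · Flow cover inequalities · Split cuts · Extended formulations

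## 1 Introduction

Let $N=\{1,\dots,n\}$, let $c_j$ be positive integers, and let $b,d$ be integers and $\varepsilon_j\in\{1,-1\}$. This paper is about the sets

$$X'=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,1\}\ \Big|\ \sum_{j\in N}\varepsilon_jx_j\le b+dy,\ \ x_j\le c_jz_j,\ j\in N\Big\}.$$

The case $b=0$, $d>0$, $\varepsilon_j=1$ for all $j$ is denoted by $X$. It was introduced by Agra and Doostmohammadi [1] as a relaxation of lot-sizing, inventory-routing and location problems. Here $z_j$ opens arc $j$ and $y$ opens the node. Fixing $y=1$ gives the classical set of Padberg, Van Roy and Wolsey [18].

We write $c(S)=\sum_{j\in S}c_j$. A set $S\subseteq N$ is a *cover* if $\lambda=c(S)-d>0$. The flow cover inequalities of [18] extend to $X$ as follows.

**Proposition 1** ([1]) *Let $S$ be a cover, let $\emptyset\ne T\subseteq\{j\in S: c_j>\lambda\}$ and $\bar c=\max_{j\in T}c_j$. Let $L\subseteq N\setminus S$ satisfy $\bar c-\lambda<c_j\le\bar c$ for $j\in L$. Then the set-up flow cover inequality*

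$$\sum_{j\in S\cup L}x_j-\sum_{j\in T}(c_j-\lambda)z_j-\sum_{j\in L}(\bar c-\lambda)z_j\le\Big(d-\sum_{j\in T}(c_j-\lambda)\Big)y \tag{1}$$

*is valid for $X$. It is called simple if $L=\emptyset$, and extended otherwise.*

For constant capacities, inequalities of this kind yield the convex hull and can be separated efficiently [1,18]. For arbitrary capacities, [1] lifts them by the method of Gu, Nemhauser and Savelsbergh [13] and asks for fast separation heuristics. The underlying question is whether the full strength of these inequalities is available in polynomial time.

Earlier work gives negative or approximate answers. For the 0-1 knapsack set, separation is NP-hard for cover inequalities [14], and for extended cover and weight inequalities [9]. Knapsack cover inequalities and some related families can be separated approximately [7,11]. Bazzi, Fiorini, Huang and Svensson [5] obtained formulations of size $n^{O(\log n)}$ for the cover inequalities, and for slightly weakened knapsack cover and flow cover inequalities. Fiorini, Huynh and Weltge [12] gave explicit quasi-polynomial constructions. Approximate formulations of Gomory closures of packing problems are studied in [10].

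We give a formulation of polynomial size in which no inequality is weakened. Let $R_y$ be the linear relaxation of $X'$ with $y$ fixed at $0$ or $1$. Following [8], a *$K$-split cut* of $R_y$ is an inequality valid for both $R_y\cap\{\Theta\le0\}$ and $R_y\cap\{\Theta\ge1\}$, where $\Theta=\pi z-\pi_0$ has integer coefficients and $\|\pi\|_\infty\le K$. The same term is used for other mixed 0-1 sets.

**Theorem 1** *Given $X'$ and an integer $K\ge1$, one can write down, in time polynomial in $K$ and in the encoding length of $X'$, a linear system whose projection onto $(x,z,y)$ contains $X'$ and satisfies:*

*(i) every inequality whose restrictions to $y=0$ and $y=1$ are $K$-split cuts of $R_0$ and $R_1$;*

*(ii) if $X'=X$, all inequalities (1);*

*(iii) if $X'=X$, all lifted set-up flow cover inequalities (9) in which $T$ contains an arc of largest capacity in $S$.*

The condition in (iii) holds for the classical choice $T=\{j\in S:c_j>\lambda\}$. The degree of the polynomial is large, so Theorem 1 is a complexity result and not a practical separation routine.

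Several ingredients are borrowed. Truncated weights and their carries were used for threshold functions by Beimel and Weinreb [6]. The case distinction on the weight of the large items appears in [5]. Consistent local distributions go back to Sherali and Adams [19], and the polynomial encoding in Section 3 is the low-degree encoding of [3]. The new point is that a small linear program can certify that this encoding rarely produces a collision, and that the collisions which do occur can be paid for exactly.

Section 2 shows that separation is NP-hard. Section 3 treats cover inequalities. Section 4 proves parts (i) and (ii) of Theorem 1, and Section 5 proves part (iii). Section 6 concludes.

## 2 Properties of the separation problem

The next result shows that, unless P = NP, no system computable in polynomial time projects exactly onto the polytope obtained by adding the simple inequalities (1) to the linear relaxation.

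**Proposition 2** *It is NP-complete to decide whether a point of the linear relaxation of $X$ violates a simple set-up flow cover inequality.*

*Proof* Take a subset sum instance $w_1,\dots,w_m,t$ with $m\ge2$ and $1\le w_i\le t\le W=\sum_i w_i$. Put $C_i=10^{m-i+1}W$ and $d=\sum_iC_i+t-1$. For each level $i$ and each $e\in\{0,1\}$, create an arc $j=(i,e)$ with

$$c_j=C_i+ew_i,\qquad q_j=3\cdot4^{-i}+\frac{e\,w_i\,4^{-m}}{t+1}.$$

Consider the point $y=1$, $z_j=1-q_j$, $x_j=c_jz_j$. For a cover $S$, the strongest choice is $T=\{j\in S:c_j>\lambda\}$, and (1) then reads

$$\sum_{j\in S}\min\{c_j,\lambda\}\,q_j\ge\lambda. \tag{2}$$

Suppose $S$ has one arc on each level, and let $I$ be the set of levels with $e=1$. Then $S$ is a cover if and only if $w(I)\ge t$. In that case $\lambda\le W$, and (2) fails if and only if $w(I)\le t$.

Otherwise, let $i$ be the first level on which $S$ does not have exactly one arc. If it has none there, it is not a cover. If it has two, then $\lambda\le(1+\frac19+\frac1{10})C_i<\frac32C_i$, so the left side of (2) is at least

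$$\lambda(1-4^{1-i})+2\cdot\tfrac23\lambda\cdot3\cdot4^{-i}=\lambda.$$

Hence an inequality is violated exactly when the subset sum instance is solvable. Finally, (2) for $S=N$ implies $\sum_jx_j\le d$. ∎

Our relaxations are therefore allowed to be stronger than the inequalities they imply. We say that a polytope has a *compact formulation* if it is the projection of a linear system, with bounded variables, that can be written down in polynomial time.

Compact formulations are preserved by affine images and by intersecting polynomially many polytopes. They are also preserved by taking the convex hull of a union of polynomially many polytopes, by the theorem of Balas [4]. Indeed, the convex hull of the projections onto $u$ of the bounded systems $A_iu+B_iv\le e_i$ is the projection of

$$u=\sum_iu^i,\qquad A_iu^i+B_iv^i\le\mu_ie_i,\qquad \sum_i\mu_i=1,\qquad \mu\ge0.$$

We nest these operations only a constant number of times.

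## 3 Cover inequalities

**Theorem 2** *Let $a\in\mathbb Z^n_+$ and $b\in\mathbb Z$. There is a polytope $Q(a,b)\subseteq[0,1]^n$ with a compact formulation that contains every $\xi\in\{0,1\}^n$ with $a\xi\le b$ and satisfies*

$$\sum_{j\in C}(1-\xi_j)\ge1\qquad\text{for all } C \text{ with } a(C)>b. \tag{3}$$

### 3.1 The formulation

If $b<0$, take the empty polytope. Items of weight zero belong to no minimal cover, and we leave them free in $[0,1]$.

Choose $\ell\ge4$ minimal such that $2^\ell$ exceeds $b$ and all weights. Add slack items of weights $1,2,\dots,2^{\ell-1}$, so that every feasible solution extends to one of weight exactly $b$. From now on $n$ counts all items. Multiply $a$ and $b$ by $4n$ and sort the items so that $a_1\ge\dots\ge a_n$. It suffices to construct a polytope that contains

$$Y=\{u\in\{0,1\}^n: au=b\}$$

and satisfies (3) for all minimal covers. The slack items are then projected out.

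For $0\le t<n$, let $a^t_j=\lfloor a_j/2^t\rfloor$ and $b^t=\lfloor b/2^t\rfloor$. Every $u\in Y$ satisfies

$$a^tu\in I_t:=[\,b^t-n,\ b^t\,].$$

We write $a^t_{\le m}u=\sum_{j\le m}a^t_ju_j$, and similarly for $<m$, $\ge m$ and $>m$.

Put

$$\beta=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad k=\lceil\log_\beta n\rceil,\qquad q=2k\beta.$$

Multiply consecutive primes, starting with the least prime $\ge q$, until the product $G$ exceeds $17n^2$. By Chebyshev's bounds each prime $p\mid G$ is $(\log n)^{O(1)}$. Since $k=O(\log n/\log\log n)$, the numbers $G$, $q^k$ and $p^\beta$ are polynomial in $n$.

Let $t_1,\dots,t_k$ be the base-$\beta$ digits of $t$. For $0\le m\le n$ define

$$F_{m,u}(X_1,\dots,X_k)=\sum_{t=0}^{n-1}\big(a^t_{\le m}u\big)\,X_1^{t_1}\cdots X_k^{t_k}.$$

The following functions of $u\in\{0,1\}^n$ are called *statistics*. Here $0\le m\le n$, $0\le t<n$, $\omega\in\{1,\dots,q\}^k$ and $u_0=0$.

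(a) The integers $u_m$, $\sum_{j\le m}u_j$ and $\sum_{j\le m}ju_j$.

(b) The residues of $a^t_{\le m}u$ and $a^t_{>m}u$ modulo $G$.

(c) The residue of $F_{m,u}(\omega)$ modulo $G$.

(d) For each prime $p\mid G$ and $1\le i\le k$, the coefficient of $X_{i+1}^{t_{i+1}}\cdots X_k^{t_k}$ in $F_{m,u}(\omega_1,\dots,\omega_{i-1},X_i,\dots,X_k)$, reduced modulo $p$. This is a polynomial in $X_i$ of degree less than $\beta$.

There are polynomially many statistics, and each has polynomially many possible values.

A *view* is a set of at most 14 statistics. A value of a view is *admissible* if two conditions hold:

- it is attained by some $u\in\{0,1\}^n$;
- whenever the view contains both statistics (b) for one pair $(m,t)$, their sum is congruent modulo $G$ to an integer in $I_t$.

All statistics are additive in $u$, so dynamic programming over the items lists the admissible values in polynomial time.

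The linear system has, for each view $\varphi$, a probability distribution $\mu_\varphi$ on its admissible values. It requires $\mu_{\varphi'}$ to be the marginal of $\mu_\varphi$ whenever $\varphi'\subset\varphi$. It sets $\xi_j=\mu_{\{u_j\}}(1)$. The system has polynomial size, and its projection contains $Y$, since each $u\in Y$ gives a solution consisting of point masses.

### 3.2 Proof of the cover inequalities

Fix a solution $\mu$. For a function $g$ of the statistics in a view, let $\mathbb E[g]$ be its expectation under the distribution of that view. If functions of two views agree on $\{0,1\}^n$, and the union of the two views is a view, then their expectations agree.

Fix a minimal cover $C$ with incidence vector $\gamma$, and let $\lambda=a(C)-b\ge4n$. Let $r$ be the number of items of weight at least $\lambda$. By minimality, $C\subseteq\{1,\dots,r\}$.

Put $\hat a_m=a_m$ for $m\le r$ and $\hat a_{r+1}=\lambda$. Define $t(m)\in\{0,\dots,n-1\}$ by

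$$4n\le\hat a_m/2^{t(m)}<8n .$$

Then $t(m)$ is nonincreasing, and $a_j^{t(m)}<8n$ for $j\ge m$. In particular, $a^{t(m)}_{>m}u$ is determined by its residue modulo $G$.

We use the following events, which we identify with their indicator functions.

- $Z_m$, for $0\le m\le r$: $\ \sum_{j\le m}(u_j-\gamma_j)=0$ and $\sum_{j\le m}j(u_j-\gamma_j)=0$.
- $E_m$, for $1\le m\le r+1$: $\ a^{t(m)}_{<m}(u-\gamma)\not\equiv0\pmod G$.
- $S_m$, for $1\le m\le r$: $\ a^{t(m)}_{>m}(\gamma-u)>n$.
- $D_m$, for $1\le m\le r+1$: both $Z_{m-1}$ and $E_m$ hold and, if $m\le r$, also $u_m>\gamma_m$.
- $H^\omega_m$, for $1\le m\le r+1$: $\ F_{m-1,u}(\omega)\equiv F_{m-1,\gamma}(\omega)\pmod G$.

Informally, $E_m$ reports that $u$ differs from $\gamma$ before position $m$, and $S_m$ reports that $u$ misses an item of $C$ after position $m$.

**Lemma 1** *Let $u\in\{0,1\}^n$.*

*(i) Suppose that $a^{t(m)}u$ is congruent modulo $G$ to an integer in $I_{t(m)}$ and that $E_m$ fails. Then $m\le r$, and $u_m>\gamma_m$ implies $S_m$.*

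*(ii) If $2\le m\le r$, $S_{m-1}$ holds and $u_m\ge\gamma_m$, then $S_m$ holds. The event $S_r$ never holds.*

*Proof* (i) Let $t=t(m)$ and $v=a^t_{<m}\gamma+a^t_{\ge m}u$. Since $E_m$ fails, $v\equiv a^tu\pmod G$. Moreover,

$$|v-a^t\gamma|<8n^2,\qquad b^t+\lambda/2^t-n<a^t\gamma\le b^t+8n .$$

So $v$ is at distance less than $17n^2<G$ from every point of $I_t$, and therefore $v\in I_t$. It follows that

$$a^t_{\ge m}(\gamma-u)=a^t\gamma-v>\lambda/2^t-n .$$

For $m=r+1$ the left side is nonpositive and the right side is at least $3n$, which is impossible. If $m\le r$ and $u_m>\gamma_m$, then $a^t_{>m}(\gamma-u)>a^t_m-n\ge3n$.

(ii) The hypotheses give $a^{t(m-1)}_{>m}(\gamma-u)\ge n+1$. With $\rho=2^{t(m-1)-t(m)}$ we have $0\le a_j^{t(m)}-\rho a_j^{t(m-1)}\le\rho-1$. Hence

$$a^{t(m)}_{>m}(\gamma-u)\ge\rho(n+1)-n(\rho-1)>n .$$

Finally, $S_r$ fails because $\gamma_j=0$ for $j>r$. ∎

The distributions $\mu_\varphi$ need not come from a distribution on $\{0,1\}^n$. The next lemma shows that they still obey the usual bound on the zeros of a polynomial.

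**Lemma 2** *For each $m$, the average of $\mathbb E[D_mH^\omega_m]$ over $\omega\in\{1,\dots,q\}^k$ is at most $\frac12\mathbb E[D_m]$.*

*Proof* Let $t=t(m)$. Write $D_m=\sum_{p\mid G}D_{m,p}$, where $D_{m,p}$ adds the condition that $p$ is the least prime factor of $G$ not dividing $a^t_{<m}(u-\gamma)$. Each $D_{m,p}$ is a function of at most four statistics, none of which depends on $\omega$.

Fix $p$. For $0\le i\le k$, let $f_i$ be the coefficient, modulo $p$, of $X_{i+1}^{t_{i+1}}\cdots X_k^{t_k}$ in

$$(F_{m-1,u}-F_{m-1,\gamma})(\omega_1,\dots,\omega_i,X_{i+1},\dots,X_k).$$

Then $D_{m,p}$ implies $f_0\ne0$, and $H^\omega_m$ implies $f_k=0$.

For $1\le i\le k$, one statistic of type (d), which depends on $\omega$ only through $\omega_1,\dots,\omega_{i-1}$, determines a polynomial $g_i$ over $\mathbb F_p$ of degree less than $\beta$. The coefficient of $X_i^{t_i}$ in $g_i$ is $f_{i-1}$, and $g_i(\omega_i)=f_i$.

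Let $\psi_i$ be the average over $\omega$ of $\mathbb E[D_{m,p}\mathbf 1_{\{f_i=0\}}]$. By consistency of the views, it does not matter which statistic is used to compute $f_i$. We have $\psi_0=0$.

Now fix $\omega_1,\dots,\omega_{i-1}$, and fix a value of the view that determines $D_{m,p}$ and $g_i$. This view does not depend on $\omega_i$. If $f_{i-1}\neq0$, then $g_i$ is a nonzero polynomial. Since $p\ge q$, it vanishes at fewer than $\beta$ of the $q$ choices of $\omega_i$. Thus

$$\psi_i\le\psi_{i-1}+\frac\beta q\,\mathbb E[D_{m,p}],$$

and so $\psi_k\le\frac12\mathbb E[D_{m,p}]$. Summing over $p$ proves the lemma. ∎

*Proof of Theorem 2* Fix $\omega$. For $0\le m\le r$, let $\sigma_m$ be the view consisting of:

- the three statistics (a) for $m$;
- the two statistics (b) for $(m,t(m+1))$;
- the statistic $F_{m,u}(\omega)$;
- if $m\ge1$, the statistic $a^{t(m)}_{>m}u$.

Each union $\sigma_{m-1}\cup\sigma_m$ is a view, and consecutive unions have the same marginal on $\sigma_m$. Hence there is a Markov chain of values of $\sigma_0,\dots,\sigma_r$ in which every consecutive pair has the distribution prescribed by $\mu$. All the events above are defined along this chain.

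A path of the chain gives bits $u_1,\dots,u_r$. Each consecutive pair of values is attained by a 0-1 vector. By induction on $m$, the statistics (a) and (c) along the path are therefore the true statistics of these bits. This need not hold for the statistics (b), but Lemma 1 applies to each consecutive pair.

Define three random variables on the path:

- $W$ is the number of $j\in C$ with $u_j=0$.
- $R$ is the number of *returns*, that is, of indices $m\le r$ such that $Z_{m-1}$ fails and $Z_m$ holds.
- $B$ is the indicator of $D_{m_1}$, where $m_1$ is the first index with $u_m\ne\gamma_m$, and $m_1=r+1$ if there is none.

We claim that every path satisfies

$$W\ge1-B+R,\qquad \sum_mD_m\le B+R,\qquad B\le\sum_mD_mH^\omega_m. \tag{4}$$

For the first inequality, consider a return $m$ and the last $m'<m$ at which $Z_{m'}$ holds. On the interval $(m',m]$, the supports of $u$ and $\gamma$ are different sets with the same size and the same sum. Each therefore has at least two elements outside the other. These intervals are disjoint, so $W\ge2R$. This settles the case $R\ge1$.

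It remains to show that $W=0$ implies $B=1$. The event $Z_{m_1-1}$ holds. If $m_1=r+1$, then $E_{r+1}$ holds by Lemma 1(i), so $B=1$. If $m_1\le r$, then $W=0$ gives $u_{m_1}>\gamma_{m_1}$. Were $E_{m_1}$ to fail, Lemma 1 would give $S_{m_1},S_{m_1+1},\dots,S_r$ in turn, a contradiction. So again $B=1$.

For the second inequality, $D_m$ can hold only if $m-1$ ends a maximal run of indices at which $Z$ holds. The first run ends at $m_1-1$, and every other run begins with a return.

The third inequality holds because $u$ and $\gamma$ agree before position $m_1$.

Now choose $\omega$ uniformly and then a path of its chain, and let $\mathsf E$ denote the resulting expectation. By (4) and Lemma 2,

$$\mathsf E B\le\tfrac12\sum_m\mathbb E[D_m]\le\tfrac12(\mathsf EB+\mathsf ER).$$

Thus $\mathsf EB\le\mathsf ER$, and

$$\sum_{j\in C}(1-\xi_j)=\mathsf EW\ge1-\mathsf EB+\mathsf ER\ge1 .\qquad∎$$

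## 4 Set-up flow cover inequalities and split cuts

### 4.1 Covers with a continuous variable

We first treat the continuous cover inequalities of Marchand and Wolsey [15]. For $\bar s=0$ they are, after complementing the variables, the knapsack cover inequalities of [7].

**Proposition 3** *Let $a\ge0$, $b$ and $\bar s\ge0$ be rational. There is a polytope with a compact formulation that contains $\{(\xi,s)\in\{0,1\}^n\times[0,\bar s]:a\xi\le b+s\}$ and satisfies*

$$s+\sum_{j\in S}\min\{a_j,\lambda\}(1-\xi_j)\ge\lambda\qquad\text{for all } S\text{ with }\lambda=a(S)-b>0. \tag{5}$$

*Proof* Scale so that $a$ and $b$ are integral, and sort the items by nonincreasing weight. Let $B\le a(N)-b$ be a power of two, and let $A$ be an initial segment of the items. Put $a'_j=\lfloor a_j/B\rfloor$ for $j\in A$ and $a'_j=0$ otherwise. Let $H$ be the set of integers in $[b/B-3n,\ b/B+2]$.

Divide the linear relaxation into the pieces

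$$a'\xi\le\min H-1,\qquad a'\xi=h\ \ (h\in H),\qquad a'\xi\ge\max H+1 .$$

In each piece that has an upper bound $h$ on $a'\xi$, impose $\xi\in Q(a',h)$. Take the convex hull of the union of the pieces, and intersect over all pairs $(B,A)$. The result has a compact formulation and contains every feasible point.

Given $S$, choose $B\le\lambda<2B$ and $A=\{j:a_j>\lambda\}$, and let $T=S\cap A$. Since $a(T)=b+\lambda-a(S\setminus T)$ and $a(S\setminus T)<2nB$, we have $a'(T)\in H$. So each piece is of one of two kinds.

If the piece has an upper bound $h<a'(T)$, then Theorem 2 gives $\sum_{j\in T}(1-\xi_j)\ge1$, which implies (5).

Otherwise $a'\xi\ge a'(T)$ on the piece. For $j\in A$, write $a_j=Ba'_j+\rho_j$ with $0\le\rho_j<B\le\lambda$. Then

$$\sum_{j\in A}a_j\xi_j\ \ge\ Ba'(T)+\sum_{j\in T}\rho_j\xi_j\ \ge\ a(T)-\lambda\sum_{j\in T}(1-\xi_j).$$

Substituting this into $s\ge\sum_{j\in A}a_j\xi_j+\sum_{j\in S\setminus T}a_j\xi_j-b$ gives (5). ∎

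### 4.2 Split cuts of one equation

Let $R=\{\xi\in[0,1]^{J\cup\{0\}}:c\xi=b\}$, with integer data of arbitrary sign. The variables $\xi_j$, $j\in J$, are binary, and $\xi_0$ is continuous.

**Proposition 4** *There is a polytope contained in $R$ that contains all mixed integer points of $R$ and satisfies all $K$-split cuts of $R$. It has a formulation that can be written down in time polynomial in $K$ and in the encoding length of the data.*

The proof passes from split cuts to mixed integer rounding cuts, as in [17,16], while keeping track of the divisor.

*Proof* **The formulation.** Make the following three choices in all possible ways.

First, choose a sign for the equation $c\xi=b$.

Second, choose a divisor $\delta=|c_j|/i$ with $j\in J$, $c_j\ne0$ and $1\le i\le K$. Complement variables so that $c_0\ge0$ and

$$c_j=\delta m_j+a_j,\qquad m_j\in\mathbb Z,\qquad 0\le a_j\le\delta/2\qquad(j\in J).$$

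Third, choose either $(s,b')=(0,b)$ or $(s,b')=(c_0(1-\xi_0),\,b-c_0)$.

With $w=\sum_{j\in J}m_j\xi_j$, every point of $R$ satisfies

$$a\xi+\delta w\le b'+s,\qquad s\ge0. \tag{6}$$

Let $H$ be the set of integers in $[b'/\delta-|J|/2,\ b'/\delta+1/2]$. Divide $R$ into the pieces $w\le\min H-1$, $w=h$ for $h\in H$, and $w\ge\max H+1$. On the piece $w=h$, impose the polytope of Proposition 3 for $a\xi\le(b'-\delta h)+s$. Take the convex hull of the union of the pieces. Let $Q$ be the intersection of $R$ with these hulls over all choices. It contains the mixed integer points of $R$.

**Inequalities satisfied by $Q$.** Fix one choice. Let $S\subseteq J$ and $h\in\mathbb Z$ be such that $\lambda=a(S)+\delta h-b'$ lies in $(0,\delta/2]$. Then $h\in H$. We claim that $Q$ satisfies

$$s+\sum_{j\in S}\min\{a_j,\lambda\}(1-\xi_j)\ge\lambda(w-h+1). \tag{7}$$

On the piece $w=h$ this is (5). Where $w\le h-1$ it is trivial. Where $w\ge h+1$, (6) gives $s+\sum_{j\in S}a_j(1-\xi_j)\ge\delta(w-h)$. Since $2\lambda/\delta\le1$ and $\min\{a_j,\lambda\}\ge(2\lambda/\delta)a_j$, the left side of (7) is then at least $2\lambda(w-h)\ge\lambda(w-h+1)$.

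**A violated split cut gives a divisor.** Suppose $\xi^*\in R$ violates a $K$-split cut obtained from $\Theta$. Let $\pi$ be the linear part of $\Theta$, whose entry for $\xi_0$ is zero. Then $\theta=\Theta(\xi^*)\in(0,1)$.

Let $I$ be the box of vectors $\eta$ such that $\xi^*+(1-\theta)\eta$ and $\xi^*-\theta\eta$ both lie in the unit cube. No $\eta\in I$ satisfies $c\eta=0$ and $\pi\eta=1$, since $\xi^*$ would then be a convex combination of points of $R$ with $\Theta=1$ and $\Theta=0$. As $0\in I$, linear programming duality shows that

$$\psi(\alpha)=\max_{\eta\in I}(\pi-\alpha c)\eta$$

has minimum less than $1$.

On the other hand $\psi(0)\ge1$, because every vertex of the cube lies on one side of the split. The function $\psi$ is nonnegative, convex and piecewise linear, with breakpoints among the ratios $\pi_j/c_j$. Its minimum is therefore attained at some $\alpha=\pi_j/c_j\neq0$. Choose the sign of the equation so that $\alpha>0$, and put $\delta=1/\alpha$. This is one of our divisors.

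Let $e_j=c_j-\delta\pi_j$. Put $\ell_j=\xi_j$ if $e_j\ge0$, and $\ell_j=1-\xi_j$ otherwise. A star denotes evaluation at $\xi^*$. The inequality $\psi(\alpha)<1$ reads

$$\sum_j|e_j|\min\Big\{\frac{1-\ell_j^*}{\theta},\ \frac{\ell_j^*}{1-\theta}\Big\}<\delta .$$

Let $\sigma$ be the sum of the terms $|e_j|(1-\ell_j)$ over the indices at which the first entry attains the minimum. Let $\tau$ be the sum of the terms $|e_j|\ell_j$ over the other indices. For a suitable constant $\lambda$ we have the identity

$$c\xi-b=\delta(\Theta-1)+\lambda-\sigma+\tau. \tag{8}$$

Combining (8) at $\xi^*$ with $\sigma^*/\theta+\tau^*/(1-\theta)<\delta$ gives

$$\sigma^*<\lambda\theta,\qquad \tau^*<(\delta-\lambda)(1-\theta).$$

In particular $0<\lambda<\delta$. Negating (8) replaces $(\Theta,\lambda,\sigma,\tau)$ by $(1-\Theta,\delta-\lambda,\tau,\sigma)$. So we may assume that $\lambda\le\delta/2$, and that $\xi^*$ violates $\sigma\ge\lambda\Theta$.

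**This inequality is implied by (7).** Complement the variables as in the formulation for this sign and divisor. Let $s$ be the term of $\sigma$ involving $\xi_0$, which is $0$ or $c_0(1-\xi_0)$. Let $\xi^\circ$ be a vertex of the cube at which $\sigma=\tau=0$, and put

$$S=\{j\in J:\xi^\circ_j=1\},\qquad h=w(\xi^\circ)+1-\Theta(\xi^\circ).$$

Evaluating (8) at $\xi^\circ$ gives $\lambda=a(S)+\delta h-b'$.

We show that $\sigma-\lambda\Theta$ is at least the slack of (7) throughout the cube. The two affine functions agree at $\xi^\circ$ and have the same coefficient of $\xi_0$. It is therefore enough to compare their increments when one coordinate $j\in J$ of $\xi^\circ$ is flipped. Write $\Delta$ for these increments and let $\nu=\Delta\Theta-\Delta w\in\mathbb Z$. Note that $\Delta\sigma\ge0$ and $\Delta\tau\ge0$.

- If $j\notin S$, we need $\Delta\sigma\ge\lambda\nu$. This is clear for $\nu\le0$. For $\nu\ge1$, (8) gives $\Delta\sigma\ge\delta\nu-a_j\ge\delta\nu/2\ge\lambda\nu$.
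- If $j\in S$, we need $\Delta\sigma\ge\lambda\nu+\min\{a_j,\lambda\}$. This is clear for $\nu\le-1$. For $\nu\ge0$, (8) gives $\Delta\sigma\ge\delta\nu+a_j$.

Hence $\xi^*$ violates (7), and $\xi^*\notin Q$. ∎

### 4.3 The single node set

Number the arcs so that $c_1\ge\dots\ge c_n$. Add a slack arc $0$ with $\varepsilon_0=1$ and $c_0=|b|+|d|+c(N)$.

Take $y\in\{0,1\}$, $p\in N\cup\{0\}$ and $l\in(N\setminus\{p\})\cup\{n+1\}$. The arc $p$ will be the only one allowed to be partly filled, and $l$ will be the first full arc other than $p$. Let $R(y,p,l)$ be the set of $\xi\in[0,1]^{N\cup\{0\}}$ that satisfy

$$\sum_{j=0}^n\varepsilon_jc_j\xi_j=b+dy$$

together with the following fixings:

- $\xi_j=0$ for $j\in N\setminus\{p\}$ with $j<l$;
- $\xi_l=1$ if $l\le n$;
- $\xi_0=0$ if $p\ne0$.

Regard $\xi_p$ as continuous and the other free variables as binary. Let $Q(y,p,l)$ be the polytope of Proposition 4, with $\max\{K,n\}$ in place of $K$.

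The polytope of Theorem 1 is the convex hull of the union, over all $(y,p,l)$, of the sets

$$\{(x,z,y):\ \xi\in Q(y,p,l),\ \ x_j=c_j\xi_j,\ \ \xi_j\le z_j\le1\ (j\in N),\ \ z_p=1\text{ if }p\ne0\}.$$

Its formulation has the required size. A vertex of $\operatorname{conv}X'$ has at most one arc with $0<x_j<c_j$, and if it has one then the node constraint is tight. So every vertex belongs to one of these sets, and the polytope contains $X'$.

*Proof of Theorem 1(i)* Fix $(y,p,l)$ and a $K$-split cut of $R_y$. For each $j\neq p$, the slack of the cut is minimized either at $z_j=\xi_j$ or at $z_j=1$, according to the sign of its coefficient. Make these substitutions. They map $R(y,p,l)$ affinely into $R_y$. They also turn $\Theta$ into an integer affine function of the binary $\xi_j$, with coefficients bounded by $K$. The cut thus becomes a $K$-split cut of $R(y,p,l)$, and it holds on $Q(y,p,l)$. ∎

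*Proof of Theorem 1(ii)* On $R_0$ we have $x=0$, so (1) holds. For $y=1$, (1) is $\sigma\ge\lambda\Theta$, where $\Theta=\sum_{j\in T\cup L}z_j-|T|+1$ and

$$\sigma=\sum_{j\in S\setminus T}(c_j-x_j)+\sum_{j\in T}(c_jz_j-x_j)+\sum_{j\in L}(\bar cz_j-x_j).$$

On $R_1$ we have $\sigma\ge0$, which settles the side $\Theta\le0$. The node constraint gives

$$\sigma\ge\lambda-\sum_{j\in T}c_j(1-z_j)+\bar c\sum_{j\in L}z_j\ge\lambda+\bar c(\Theta-1),$$

which settles the side $\Theta\ge1$. So (1) is a $1$-split cut of $R_1$, and (i) applies. ∎

## 5 Lifted set-up flow cover inequalities

Let $S$, $T$ and $\lambda$ be as in Proposition 1. Let $\hat c_1\ge\dots\ge\hat c_r>\lambda$ be the capacities of the arcs in $T$, and put $M_i=\hat c_1+\dots+\hat c_i$.

Let $L\subseteq N\setminus S$ be a set of arcs with $c_j\ge M_1-\lambda$. For $j\in L$ define

$$\pi_j=\max\{i\le r:M_i-\lambda\le c_j\}.$$

Call $j\in L$ *flat* if $\pi_j<r$ and $c_j\ge M_{\pi_j}$. With $i=\pi_j$, put

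$$(\alpha_j,\beta_j)=\begin{cases}\big(\lambda/\Lambda_j,\ \ i\lambda-\lambda c_j/\Lambda_j\big),\quad \Lambda_j=c_j-M_i+\lambda,&\text{if } j\text{ is flat},\\[2pt] (1,\ \ i\lambda-M_i),&\text{otherwise.}\end{cases}$$

The lifted inequality of [1, Section 4] is

$$\sum_{j\in S}x_j-\sum_{j\in T}(c_j-\lambda)z_j+\sum_{j\in L}(\alpha_jx_j+\beta_jz_j)\le\Big(d-\sum_{j\in T}(c_j-\lambda)\Big)y. \tag{9}$$

For a flat arc we have $\lambda\le\Lambda_j<\hat c_{i+1}$, and hence $c_j\ge M_i\ge i\Lambda_j$. Thus $\beta_j\le0$ for all $j\in L$.

The natural split for (9) uses

$$\Theta=\sum_{j\in T}z_j+\sum_{j\in L}\pi_jz_j-r+1 .$$

On its own, this split does not prove the inequality.

*Example 1* Let $d=17$, $c=(14,10,4,4)$, $S=T=\{2,3,4\}$ and $L=\{1\}$. Then (9) is

$$x_1+x_2+x_3+x_4-12z_1-9z_2-3z_3-3z_4\le2y .$$

The point $z=(\frac12,0,1,1)$, $x=(7,0,4,4)$ lies in $R_1$ and has $\Theta=1$, but it violates this inequality.

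The split does suffice once the largest full arc is fixed, which is why $l$ appears in Section 4.3. This use of bounds is related to the mingling procedure of Atamtürk and Günlük [2].

*Proof of Theorem 1(iii)* All coefficients of $z$ in (9) are nonpositive. So (9) holds when $y=0$, and for $y=1$ we may put $z_j=\xi_j$ for $j\ne p$. Fix $p$ and $l$. We show that (9) is valid on $R(1,p,l)\cap\{\Theta\le0\}$ and on $R(1,p,l)\cap\{\Theta\ge1\}$. Since $\pi_j\le n$, it then holds on $Q(1,p,l)$.

We may assume that $L$ contains every arc $j\in N\setminus S$ with $j\neq p$ and $c_j\ge M_1-\lambda$. Adding such an arc adds the nonnegative term $(\alpha_jc_j+\beta_j)\xi_j$ to the left side.

Inequality (9) can be written as $\sigma\ge\lambda\Theta$, where

$$\sigma=\sum_{j\in S\setminus T}(c_j-x_j)+\sum_{j\in T}(c_jz_j-x_j)+\sum_{j\in L\text{ not flat}}(M_{\pi_j}z_j-x_j)+\sum_{j\in L\text{ flat}}\alpha_j(c_jz_j-x_j).$$

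Put $i=\pi_p$ if $p\in L$, and $i=0$ otherwise. Put $i'=\pi_l$ if $l\in L$, and $i'=1$ otherwise.

Every $j\in L\setminus\{p\}$ that is not fixed at zero has $c_j\le c_l$, and we claim that $\pi_j\le i'$. This is clear if $l\in L$. If $l\in S$, the hypothesis on $T$ gives $c_j\le M_1$, so $\pi_j=1$. If $l\notin S\cup L$, there is no such $j$.

A term of $\sigma$ can be negative only for an arc $j\in L$ with $c_j>M_r$ that is not fixed at zero. In that case $p$ or $l$ is an arc of $L$ with capacity greater than $M_r$. Its set-up variable equals $1$, so $\Theta\ge1$ everywhere on $R(1,p,l)$. Therefore $\sigma\ge0\ge\lambda\Theta$ wherever $\Theta\le0$.

Now suppose $\Theta\ge1$. Let $\kappa=\max\{i,i'\}$, $\delta=\hat c_\kappa$ and $g_t=M_t-t\delta$. Then $g_t\ge0$ for $t\le\kappa$, and $g_\kappa=\sum_{j\in T}(c_j-\delta)^+$. Define

$$\Gamma=\sum_{j\in L}g_{\pi_j}z_j-g_\kappa .$$

We have $\Gamma\ge0$. Indeed, $g_\kappa=0$ if $\kappa=1$, and otherwise $p$ or $l$ contributes $g_\kappa$ to the sum. If $1\le i<i'$, both arcs contribute, and $\Gamma\ge g_i$.

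Let $\hat\sigma$ be obtained from $\sigma$ by replacing the term of each flat arc by $M_{\pi_j}z_j-x_j$. The node constraint gives

$$\hat\sigma\ \ge\ \lambda-\sum_{j\in T}c_j(1-z_j)+\sum_{j\in L}M_{\pi_j}z_j\ \ge\ \lambda+\delta(\Theta-1)+\Gamma. \tag{10}$$

For a flat arc $j\ne p$, the replacement changes the term $0$ into $(M_{\pi_j}-c_j)z_j\le0$. So if $p$ is not a flat arc of $L$, then $\sigma\ge\hat\sigma\ge\lambda\Theta$.

Suppose finally that $p$ is flat. Write $\Lambda=\Lambda_p$, $\alpha=\lambda/\Lambda\le1$, $s=c_p-x_p$ and $\sigma=\sigma'+\alpha s$. By (10),

$$\sigma'+s\ge\Lambda+\delta(\Theta-1)+\Gamma. \tag{11}$$

The sum $\sigma'$ can have a negative term only if $l\in L$ and $i'=r>i$, and then $\Theta\ge i+1$. There are three cases.

*Case 1: $i\ge i'$.* Then $\delta=\hat c_i\ge\Lambda$, so (11) gives $\sigma'+s\ge\Lambda\Theta$. Since $\sigma'\ge0$, we get $\sigma\ge\alpha(\sigma'+s)\ge\lambda\Theta$.

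*Case 2: $i<i'$ and $1\le\Theta<i+1$.* By (11), $\sigma'+s\ge\Lambda+\delta(\Theta-1)+g_i$. This bound is affine in $\Theta$. It is at least $\Lambda$ at $\Theta=1$, and it equals $\Lambda+M_i\ge(i+1)\Lambda$ at $\Theta=i+1$. Hence $\sigma'+s\ge\Lambda\Theta$, and we conclude as in Case 1.

*Case 3: $i<i'$ and $\Theta\ge i+1$.* The same bound reads $\sigma'+s\ge c_p+\lambda+\delta(\Theta-i-1)$. Using $s\le c_p$, $\delta\ge\lambda$ and $\alpha c_p\ge i\lambda$, we obtain

$$\sigma=\sigma'+s-(1-\alpha)s\ge\alpha c_p+\lambda(\Theta-i)\ge\lambda\Theta .\qquad∎$$

The systems of Theorem 1 for different nodes can be imposed together, which gives the following consequence.

**Corollary 1** *Consider a mixed integer program with a given list of single node relaxations of the form $X'$, and let $K$ be polynomially bounded. One can construct in polynomial time a linear relaxation of the program whose bound is at least as strong as the bound obtained by adding, for all nodes in the list, all the inequalities in Theorem 1.*

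## 6 Conclusions and future research

Separating the set-up flow cover inequalities is NP-hard, yet one linear program of polynomial size implies all of them, for arbitrary capacities. The same holds for the split cuts of a single node with polynomially bounded disjunction coefficients, and for the lifted inequalities in which $T$ contains a largest arc of the cover. For knapsack sets, Theorem 2 and Proposition 3 replace the quasi-polynomial formulations of [5] by polynomial ones, and remove the weakening of the knapsack cover inequalities.

Three questions remain. We have not treated the inequalities (9) in which $S\setminus T$ contains an arc larger than every arc of $T$. We do not know whether the polynomial dependence on $K$ is necessary. Finally, Section 3 uses far more views than its proof needs, and it would be of interest to find a formulation small enough to compute with.
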